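\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cX{\mathcal{X}}

\begin{document}

\title{Irreducibility of diffusion in rich networks:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the diffusion model of Grabisch, Rusinowska and Venel, with a strict
aggregation function on an infinite connected network of bounded degree. For
bipartite networks, these authors divide the configurations into fifteen sets,
and their main theorem asserts that each set is $\phi$-irreducible when the
network is rich. We replace their constructions by a single reversible motion of
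tokens, which are first lined up on a path and then sorted. It needs one complex
star and the possibility of storing finite partial configurations. Under these
assumptions, the ten countable sets are $\phi$-irreducible for every measure
$\phi$, and within each of the fifteen sets every finite cylinder meeting the set
can be reached. For the five uncountable sets, the passage from cylinders to
sets of positive measure cannot be made: we show that they are
$\phi$-irreducible for no nonzero measure, so that this part of the original
statement has to be corrected. Nonbipartite networks with a rich spanning
bipartite subnetwork are treated by passing to the double cover.
\end{abstract}

\noindent{\bf JEL Classification}: C7, D7, D85

\vspace{2mm}

\noindent{\bf Keywords}: diffusion, countable network, aggregation function,
irreducibility, pebble motion

\section{Introduction}

In the contagion model of \cite{mor00}, an agent of an infinite network becomes
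active when enough of its neighbors are active. \cite{grv20,grv22}, hereafter
GRV, make this rule random: the probability of becoming active is an
aggregation function of the statuses of the neighbors. When the function is
strict, an agent may take any status that it sees around it, and no other, as in
the voter model \citep{hol-lig75}.

The question studied here is: {\it which configurations can be reached from
which?} On a bipartite network, GRV classify configurations according to whether
each side has no, finitely many, or infinitely many agents of each status. This
gives fifteen sets, each absorbing or transient. Their main result (Theorem~2 and
Corollary~2) states that all fifteen are $\phi$-irreducible if the network is
{\it rich}, that is, if it has complex stars and can store partial
configurations.

Their proof combines three constructions. The first brings two statuses to a
star, the second rearranges them within the star, and the third sends them out
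to the target. The first and the third split into cases and subcases, according
to the distances involved and to the branches met by the paths, and the star must
be chosen away from the target. Throughout, numbers and comparisons refer to the
arXiv version \citep{grv20}, which assumes infinitely many stars. The journal
version \citep{grv22}, of which we have consulted only the abstract, asks for
one star, and we work under this weaker assumption. We know of no proof by other
authors.

\medskip

Our proof has one construction. Statuses are carried by tokens, which move at
every step and may share a node only if they have the same status. Such a motion
can be run backwards, so it is enough to lead every finite pattern containing
both statuses to one standard pattern. To do so, we line the tokens up on a long
path, and then bring them to the star one at a time. They all arrive through the
same node, so there are no geometric cases to distinguish, and the star may be
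anywhere.

This proves the theorem of GRV for the ten countable sets, in the strongest
form: any configuration of such a set leads to any other. For all fifteen sets,
it proves that every finite cylinder meeting the set can be reached within the
set. We do {\it not} prove $\phi$-irreducibility of the five uncountable sets,
because with the definition of GRV it is false, for every network and every
nonzero measure (Proposition~\ref{pro:no}). For these sets the statement on
cylinders, which is the one that the constructions of GRV address, takes its
place.

\medskip

Several ideas are borrowed. From GRV come the splitting of the process by parity,
the arguments for absorption and transience, the storing of a status along an
edge, the use of a star to exchange two statuses, and the treatment of nodes in
order of distance. Following statuses backwards along coalescing walks is the
classical duality of the voter model \citep{hol-lig75}. Reversing moves and
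exchanging two tokens at a node of degree three are standard in pebble motion on
graphs; see \cite{kms84}, \cite{gor-has10} and \cite{lun-bek11}. Pebbles, unlike
our tokens, are allowed to stand still. No result of these works is used in the
proofs.

\medskip

Section~\ref{sec:frame} recalls the model. Section~\ref{sec:abs} describes the
fifteen sets, and Section~\ref{sec:irr} contains the main result and the
correction. Nonbipartite networks are the subject of Section~\ref{sec:nonbip},
and Section~\ref{sec:concl} concludes. The three theorems are proved in
Appendices~\ref{appA}, \ref{appB} and \ref{appC}; the token construction is
Proposition~\ref{pro:sort}.

\section{The framework}\label{sec:frame}

\subsection{Networks and the diffusion process}

A {\it network} is a connected undirected graph $(\cX,\sim)$ without loops, with
a countably infinite set of nodes (agents) and bounded degrees. We write $d$ for
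the graph distance, $\Gamma(x)$ for the set of neighbors of $x$, and
$\Gamma(S)=\bigcup_{x\in S}\Gamma(x)$.

The {\it status} of an agent is 1 (active) or 0 (inactive), and a {\it
configuration} is identified with its set $\omega\subseteq\cX$ of active agents. A
{\it partial configuration} is a pair $(X,Y)$ of disjoint sets of nodes. Its {\it
cylinder} is
\[
(X,Y)^+=\{\omega : X\subseteq\omega,\ Y\cap\omega=\varnothing\}.
\]
Both are called {\it finite} if $X$ and $Y$ are finite. Measurability refers to
the $\sigma$-field generated by the finite cylinders.

Given the configuration $\omega_t$, the agents update independently, and $x$
belongs to $\omega_{t+1}$ with probability $A(z)$, where $z$ is the vector of
statuses of its neighbors. We always assume that the aggregation function $A$ is
{\it strict}: it equals 0 exactly at the vectors $(0,\ldots,0)$, and 1 exactly at
the vectors $(1,\ldots,1)$. Only finitely many vectors $z$ occur, so there is
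$\varepsilon>0$ such that
\begin{equation}\label{eq:rule}
\mathbb P(x\text{ has status }a\text{ at time }t+1\mid\omega_t)\
\begin{cases}
\geq\varepsilon & \text{if some neighbor of $x$ has status $a$ in $\omega_t$,}\\
=0 & \text{otherwise.}
\end{cases}
\end{equation}
Nothing else about $A$ is needed. In particular, the two statuses play symmetric
roles.

\subsection{Notions of irreducibility}

Let $K$ be the kernel of the Markov chain $(\omega_t)$. A measurable set $\cA$ is
{\it absorbing} if $K(\omega,\cA)=1$ for all $\omega\in\cA$, and {\it transient}
if each $\omega\in\cA$ satisfies $K^n(\omega,\cA)<1$ for some $n$. It is {\it
reachable} from $\omega$ if $K^n(\omega,\cA)>0$ for some $n\geq1$.

\begin{definition}
Let $\cA$ be a measurable set of configurations.
\begin{enumerate}[(i)]
\item Given a nonzero measure $\phi$ on $\cA$, the set $\cA$ is {\it
$\phi$-irreducible} if every measurable $\cB\subseteq\cA$ with $\phi(\cB)>0$ is
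reachable from every $\omega\in\cA$.
\item The set $\cA$ is {\it cylinder-irreducible} if, for every finite cylinder
$\cC$ meeting $\cA$, the set $\cA\cap\cC$ is reachable from every $\omega\in\cA$.
\end{enumerate}
\end{definition}

The first notion is Definition~6 of GRV, who take for $\phi$ the uniform product
measure conditioned on $\cA$. The second is open set irreducibility
\citep{mey-twe93}, relative to $\cA$.

\section{Bipartite networks: Absorbing and transient sets}\label{sec:abs}

Let the network be bipartite, with {\it sides} $\cX_e$ and $\cX_o$. Both sides are
infinite, since each is the neighborhood of the other. The {\it type} of a subset
$Z$ of an infinite set $V$ is the pair $(|V\setminus Z|,|Z|)$, where every positive
finite number is written $F$. There are five types:
\[
(\infty,0),\quad(\infty,F),\quad(\infty,\infty),\quad(F,\infty),\quad(0,\infty).
\]
For types $\sigma$ and $\tau$, let $\cA_{\sigma\tau}=\cA_{\tau\sigma}$ be the set
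of configurations having type $\sigma$ on one side and type $\tau$ on the other.
These are the fifteen sets listed in Theorem~1 of GRV. The five which involve the
type $(\infty,\infty)$ are uncountable, and the other ten are countable (possibly
finite). For completeness we reprove their classification.

\begin{theorem}\label{th:abs}
On a bipartite network, $\cA_{\sigma\tau}$ is transient if $F$ occurs in $\sigma$
or $\tau$, and absorbing otherwise.
\end{theorem}
\noindent(Proved in Appendix~\ref{appA}.)

\section{Bipartite networks: Irreducible sets}\label{sec:irr}

\subsection{Conditions on the network}

The next two notions are due to GRV.

\begin{definition}
A {\it complex star} consists of a node $s_*$, three distinct neighbors
$s_1,s_2,s_3$ of $s_*$, and a neighbor $s'_i\neq s_*$ of each $s_i$. The nodes
$s'_1,s'_2,s'_3$ may coincide.
\end{definition}

\begin{definition}
A {\it storing function} for a partial configuration $(X,Y)$ assigns to each
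$z\in X\cup Y$ a neighbor $\theta(z)$, in such a way that
$\theta(X)\cap\theta(Y)=\varnothing$.
\end{definition}

\begin{quote}
{\bf Richness.} We call a bipartite network {\it rich} if it contains at least one
complex star, and every finite partial configuration contained in one side has a
storing function.
\end{quote}
Any network satisfying the Richness Assumption of GRV is rich in this sense.

\subsection{Main result}

\begin{theorem}\label{th:main}
Let the network be bipartite and rich.
\begin{enumerate}[(i)]
\item Each of the fifteen sets $\cA_{\sigma\tau}$ is cylinder-irreducible.
\item In each of the ten countable sets, $\{\eta\}$ is reachable from $\omega$ for
any two members $\omega,\eta$. Hence these sets are $\phi$-irreducible for every
$\phi$.
\end{enumerate}
\end{theorem}
\noindent(Proved in Appendix~\ref{appB}.)

\medskip

No choice of $\phi$ extends the last assertion to the other five sets.

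\begin{proposition}\label{pro:no}
On any bipartite network, an uncountable set $\cA=\cA_{\sigma\tau}$ is
$\phi$-irreducible for no nonzero measure $\phi$ on $\cA$.
\end{proposition}

\begin{proof}
Let $\sigma=(\infty,\infty)$. By symmetry of the statuses, we may assume that
$\tau$ is $(\infty,0)$, $(\infty,F)$ or $(\infty,\infty)$. As balls are finite, we
can choose $x_1,x_2,\ldots\in\cX_e$ with $d(x_i,x_j)\geq j$ for $i<j$. Put
$U_1=\{x_1,x_3,\ldots\}$, $U_2=\{x_2,x_4,\ldots\}$, and consider the measurable
sets
\[
\cB_i=\Big\{\omega\in\cA:\sup_{x\in\omega}d(x,U_i)<\infty\Big\},\qquad i=1,2.
\]
Only finitely many nodes lie within a given distance of both $U_1$ and $U_2$,
while every $\omega\in\cA$ is infinite. Thus $\cB_1\cap\cB_2=\varnothing$, and
$\phi(\cA\setminus\cB_i)>0$ for some $i$. The set $\cB_i$ is nonempty: according
to $\tau$, it contains $U_i$, or $U_i$ with one node of $\cX_o$ added, or
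$U_i\cup\Gamma(U_i)$. But $\omega_{t+1}\subseteq\Gamma(\omega_t)$ almost surely by
(\ref{eq:rule}), so $\cA\setminus\cB_i$ is reachable from no member of $\cB_i$.
\end{proof}

Two comments are in order.
\begin{itemize}
\item The set $\cA$ with $\sigma=\tau=(\infty,\infty)$ has probability 1 under the
uniform product measure. Proposition~\ref{pro:no} therefore contradicts Theorem~2
of \cite{grv20} as worded, whatever meaning is given to conditioning on the other
fourteen sets, which are null.
\item The faulty step is at the beginning of Appendix~C of that paper, where it is
argued that a set of positive measure contains a finite cylinder. The same set
$\cA$ is a counterexample, since every finite cylinder contains a finite
configuration.
\end{itemize}

\section{Nonbipartite networks}\label{sec:nonbip}

When there are no sides, types are taken in $\cX$, and we write $\cA_\sigma$ for
the set of configurations of type $\sigma$. The following is Theorem~3 of GRV,
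with the same correction.

\begin{theorem}\label{th:nonbip}
Let the network be nonbipartite, and suppose that it contains a rich bipartite
network on the same set of nodes. Then $\cA_\sigma$ is transient if $F$ occurs in
$\sigma$, and absorbing otherwise. All five sets are cylinder-irreducible. If
$\sigma\neq(\infty,\infty)$, then $\cA_\sigma$ is $\phi$-irreducible for every
$\phi$; if $\sigma=(\infty,\infty)$, it is so for no nonzero $\phi$.
\end{theorem}
\noindent(Proved in Appendix~\ref{appC}.)

\section{Concluding remarks}\label{sec:concl}

The token construction separates the two parts of richness: storing lets the
tokens leave their initial positions one at a time, and the star lets them be
sorted. Since only independence and (\ref{eq:rule}) are used, the results also
hold when agents have different or nonmonotone rules satisfying (\ref{eq:rule})
with a common $\varepsilon$. The method only decides whether a probability is
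positive. The probabilities of the various long-run outcomes, about which GRV
ask, are beyond its reach.

\appendix

\section{Proof of Theorem~\ref{th:abs}}\label{appA}

Given a side $V$, let $V_t$ be $V$ for even $t$ and the other side for odd $t$. We
call $Z_t=\omega_t\cap V_t$ the {\it thread} started on $V$, and we take the type of
$Z_t$ in $V_t$. The agents of $V_{t+1}$ see only agents of $V_t$. Hence each thread
is a Markov chain, and the two threads are independent given $\omega_0$.

\begin{lemma}\label{lem:type}
Almost surely a thread keeps its type, except that $(\infty,F)$ may become
$(\infty,0)$ and $(F,\infty)$ may become $(0,\infty)$.
\end{lemma}

\begin{proof}
As $Z_{t+1}\subseteq\Gamma(Z_t)$, an empty thread stays empty and a finite one stays
finite. If $Z_t$ is infinite, so is $\Gamma(Z_t)$. Its nodes become active
independently with probability at least $\varepsilon$, so $Z_{t+1}$ is almost
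surely infinite. The same holds for inactive agents.
\end{proof}

A {\it trajectory} is a sequence $(X_t,Y_t)_{0\leq t\leq n}$ of partial
configurations such that $X_{t+1}\subseteq\Gamma(X_t)$ and
$Y_{t+1}\subseteq\Gamma(Y_t)$ for $t<n$.

\begin{lemma}\label{lem:traj}
Consider a trajectory with $X_0\cup Y_0\subseteq V$ and $Z_0\in(X_0,Y_0)^+$. If all
its terms are finite, or if $Z_0$ is finite, then $Z_n\in(X_n,Y_n)^+$ with positive
probability.
\end{lemma}

\begin{proof}
Given a value of $Z_t$ in $(X_t,Y_t)^+$, each node of $X_{t+1}\cup Y_{t+1}$ has a
neighbor with the required status. So the probability that
$Z_{t+1}\in(X_{t+1},Y_{t+1})^+$ is a product of factors at least $\varepsilon$. Only
finitely many factors differ from 1; in the second case, this is because $Z_t$ is
finite and the nodes outside $\Gamma(Z_t)$ update deterministically. The lemma
follows by induction.
\end{proof}

\begin{lemma}\label{lem:die}
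If $Z_0$ is finite, then $Z_n=\varnothing$ with positive probability for some $n$.
\end{lemma}

\begin{proof}
Take $X_t=\varnothing$, $Y_0=V\setminus Z_0$ and $Y_{t+1}=\Gamma(Y_t)$. For even $n$,
the set $Y_n$ consists of the nodes of $V$ within distance $n$ of $Y_0$, so it
equals $V$ when $n$ is large. Apply Lemma~\ref{lem:traj}.
\end{proof}

If $F$ occurs in neither $\sigma$ nor $\tau$, both threads keep their types, and
$\cA_{\sigma\tau}$ is absorbing. Otherwise, by Lemma~\ref{lem:die} and symmetry, one
thread loses its $F$ with positive probability. The other cannot gain one, so the
process has then left $\cA_{\sigma\tau}$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{appB}

\subsection{Lining up and sorting}

A {\it token} has a fixed status and moves to a neighboring node at every step. All
our tokens start on the same side, so at any time they are on a common side. A
motion of tokens is {\it legal} if two tokens of opposite statuses are never at
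the same node at the same time. The sets of nodes occupied by active and by
inactive tokens then form a trajectory. {\it A legal motion run backwards is again
a legal motion.}

A token {\it waits} on an edge by going back and forth along it. Tokens waiting
on the same edge move together, because the edge has only one end on each side.

Fix a complex star. The edges $e=\{s_*,s_1\}$ and $f=\{s_2,s'_2\}$ are disjoint,
since $s_1\neq s_2$, $s_*\neq s'_2$, and the network is bipartite.

\begin{proposition}\label{pro:sort}
In a rich bipartite network, let $X,Y$ be disjoint nonempty finite subsets of one
side. Put an active token on each node of $X$ and an inactive token on each node of
$Y$. Then some legal motion leads from $(X,Y)$ to $(\{s_1\},\{s_2\})$.
\end{proposition}

\begin{proof}
Let $k=|X\cup Y|$, and let $\theta$ be a storing function for $(X,Y)$. The token at
$z$ begins by waiting on $\{z,\theta(z)\}$. Tokens of opposite statuses thus wait
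on disjoint edges. Each token keeps waiting except when we move it.

Let $B$ be the set of nodes within distance $r$ of $e\cup f$, with $r$ so large that
$B$ contains the star and all these edges. The subgraph induced by $B$ is
connected, as $s_*\sim s_2$. Since the network is infinite and balls are finite,
there is a path $v_0,v_1,\ldots,v_{r+2k}$ with $d(v_i,e\cup f)=i$. We use its $k$
disjoint edges $\{v_{r+2j-1},v_{r+2j}\}$, $1\leq j\leq k$, as {\it parking places}.
They lie outside $B$.

\smallskip

{\it Lining up.} Among the tokens still in $B$, take one whose edge is closest to
$v_r$, distances being measured inside $B$. A shortest path in $B$ from this edge to
$v_r$ avoids the edges of all tokens of the opposite status: its first node is on
the token's own edge, and its other nodes are strictly closer to $v_r$ than any
edge still occupied in $B$. Send the token along this path, and then along
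$v_r,v_{r+1},\ldots$ to the farthest free parking place. Repeat until all tokens
are parked.

\smallskip

{\it Sorting.} Reserve $e$ for active tokens and $f$ for inactive ones. The two
reservations can be exchanged, together with any tokens already waiting on $e$ and
$f$, by six steps inside the star:
\[
\begin{array}{l|ccccccc}
\text{from $e$ to $f$} & s_1 & s_*  & s_3 & s'_3 & s_3 & s_*  & s_2\\
\text{from $f$ to $e$} & s_2 & s'_2 & s_2 & s_*  & s_1 & s'_1 & s_1
\end{array}
\]
This is legal, because the two nodes in each column are distinct.

Take the first parked token along the path. After an exchange if necessary, $v_0$ is
on the edge reserved for its status. Send the token down the path to $v_0$, and
let it wait on that edge. It passes no parked token, and meets $e\cup f$ only on
arriving at $v_0$. Repeat until no token is parked. After one more exchange if
necessary, all active tokens wait on $e$ and all inactive tokens on $f$. Within one
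step they are at $s_1$ and $s_2$, respectively.
\end{proof}

\subsection{From tokens to the diffusion}

\begin{proposition}\label{pro:thread}
In a rich bipartite network, let $V,W$ be sides, possibly equal. Let
$Z_0\subseteq V$ and $T\subseteq W$ have the same type $\sigma$, and let
$S\subseteq W$ be finite. For all large $n$ with $V_n=W$:
\begin{enumerate}[(i)]
\item with positive probability, $Z_n$ has type $\sigma$ and $Z_n\cap S=T\cap S$;
\item if $\sigma\neq(\infty,\infty)$, then $Z_n=T$ with positive probability.
\end{enumerate}
\end{proposition}

\begin{proof}
If $Z_0$ is $\varnothing$ or $V$, both claims follow from Lemma~\ref{lem:type}.
Otherwise, choose $x\in Z_0$ and $y\in V\setminus Z_0$.

(i) Enlarge $S$ so that $X=S\cap T$ and $Y=S\setminus T$ are nonempty. By
Proposition~\ref{pro:sort}, go from $(\{x\},\{y\})$ to $(\{s_1\},\{s_2\})$. Wait on $e$
and $f$ for any even number of steps, and then run backwards the motion from $(X,Y)$
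to $(\{s_1\},\{s_2\})$. This gives trajectories with finite terms from
$(\{x\},\{y\})$ to $(X,Y)$, of every large length $n$ with $V_n=W$. By
Lemma~\ref{lem:traj}, $Z_n\in(X,Y)^+$ with positive probability. Such a $Z_n$ is
neither $\varnothing$ nor $W$, so it has kept its type by Lemma~\ref{lem:type}.

(ii) By symmetry we may assume that $Z_0$ and $T$ are finite. Let $Y$ now be the set
of nodes at distance exactly 2 from $T$. By (i) with $S=T\cup Y$, and because there
are countably many finite sets, the thread reaches some fixed finite
$Z\subseteq W$, $Z\in(T,Y)^+$, with positive probability. It remains to erase
$Z\setminus T$.

Put active tokens on $T$ and inactive tokens on $Y$, and let them wait according to a
storing function for $(T,Y)$. Every other node $z\in W$ is at distance at least 4
from $T$, and we give it an inactive token of its own. If $z\notin Z$, this token
starts at $z$. If $z\in Z$, it starts where a shortest path from $T$ to $z$ meets
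$Y$, and follows that path. Once at $z$, it waits on any edge. These additional
tokens stay at distance at least 2 from $T$, and the active ones at distance at
most 1, so the motion is legal. It starts from $(T,W\setminus Z)$ and, $Z$ being
finite, it is at $(T,W\setminus T)$ at every large even time. Apply
Lemma~\ref{lem:traj} to the thread restarted from the finite set $Z$.
\end{proof}

Now let $\omega,\eta\in\cA_{\sigma\tau}$. Choose the parity of $n$ so that each thread
started from $\omega$ is, at time $n$, on a side $W$ where $T=\eta\cap W$ has the
initial type of that thread. Apply Proposition~\ref{pro:thread} to both threads with
the same large $n$, and multiply the probabilities, the threads being independent.
Part (i) shows that, with positive probability, $\omega_n$ lies in
$\cA_{\sigma\tau}$ and agrees with $\eta$ on any prescribed finite set. This is
cylinder-irreducibility. If $\cA_{\sigma\tau}$ is countable, part (ii) gives
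$K^n(\omega,\{\eta\})>0$. \qed

\section{Proof of Theorem~\ref{th:nonbip}}\label{appC}

The bipartite double cover has node set $\cX\times\{0,1\}$, with $(x,i)$ adjacent to
$(y,1-i)$ whenever $x\sim y$. It is connected, because $(\cX,\sim)$ is connected and
has an odd cycle. The process $\omega_t\times\{t\bmod 2\}$ is a thread of the
diffusion on the cover.

The rich bipartite subnetwork lifts to two disjoint copies of itself, which
together contain all nodes of the cover. So the cover has a complex star, and a
finite partial configuration in one of its sides is stored by storing its part in
each copy separately. The cover is therefore rich.

Absorption and transience now follow from Lemmas~\ref{lem:type} and \ref{lem:die},
and the positive statements on irreducibility from Proposition~\ref{pro:thread}. For
the negative statement, use the proof of Proposition~\ref{pro:no} with the $x_j$
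chosen in $\cX$; here $\cB_i$ contains $U_i$. \qed

\end{document}
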